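# Metric Distortion under Impartial Culture with Many Alternatives: A Logarithmic Threshold and C1 Maximal Lottery Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** The metric distortion of a randomized social choice function (RSCF) compares the social cost of its outcome with the optimum, in the least favorable metric space that agrees with the voters' rankings. Frank and Lederer showed that this measure barely separates voting rules under impartial culture. For a fixed number $m\ge 3$ of alternatives and $n\to\infty$ voters, every RSCF with bounded metric distortion has an expected metric distortion of at most $2+\frac1{m-1}+o(1)$. We determine how far this result extends when $m$ grows with $n$: it holds if and only if $\ln m=o(n)$. For $m,n\to\infty$, we also compute the expected metric distortion of the best deterministic rule and of the uniform random dictatorship under impartial culture, up to $o(1)$, as explicit functions of $\frac{\ln m}{n}$. Both functions exceed $2$ and tend to $3$, and that of the random dictatorship is the larger one. Finally, we prove that C1 maximal lottery rules escape these lower bounds. Under impartial culture, their expected metric distortion tends to $2$ whenever $m,n\to\infty$, at any relative rate, and no RSCF does asymptotically better.

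## 1 Introduction

When a group chooses among several alternatives, its members usually report rankings rather than numerical costs. A *social choice function (SCF)* turns these rankings into a winner, and a *randomized social choice function (RSCF)* turns them into a lottery over the alternatives. The *metric distortion* of Anshelevich et al. (2015) measures what is lost by seeing only rankings. Costs are distances in an unknown metric space, and an outcome is judged by the largest possible ratio between its social cost and the optimal one.

Most work on metric distortion concerns the worst preference profile. Frank and Lederer (2024) also considered random profiles, while keeping the metric adversarial. In the *impartial culture* model, each of $n$ voters ranks the $m$ alternatives uniformly at random. Frank and Lederer proved that, for fixed $m$ and $n\to\infty$, every RSCF with bounded metric distortion has an expected metric distortion between $2$ and $2+\frac1{m-1}$, up to a vanishing error. The uniform random dictatorship attains the lower end of this interval and deterministic rules attain the upper end. This suggests that the voting rule hardly matters in large random elections.

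Their proof needs all $m!$ rankings to occur about equally often, and its error term is small only when $n$ is much larger than $(m!)^3$. It is thus unclear how many voters the conclusion really requires, and which rules remain good when there are fewer.

**Our Contribution.** We answer the first question completely and the second one for the rules in Table 1. Our starting point is a formula for the metric distortion on random profiles. If $m,n\to\infty$, then with high probability every lottery has a metric distortion of $1+2\tau+o(1)$, where $\tau$ is the largest expected share of voters that any alternative wins against the lottery (Proposition 1).

Firstly, we use this formula to prove tight lower bounds. Let $m,n\to\infty$ and $c=\frac{\ln m}{n}$. With high probability, the best alternative has a metric distortion of $1+2\sigma(c)+o(1)$ and the uniform random dictatorship has one of $1+2\rho(c)+o(1)$ (Theorem 1). The functions $\sigma$ and $\rho$ are explicit, satisfy $\frac12<\sigma(c)<\rho(c)$, and tend to $1$ as $c\to\infty$. For constant $c$, the order found by Frank and Lederer is therefore reversed: the random dictatorship is worse than a deterministic rule.

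Secondly, we identify the exact range of their upper bound. For $n\to\infty$, it holds for all RSCFs with bounded metric distortion if $\ln m=o(n)$. Otherwise, it fails for the uniform random dictatorship and for every SCF (Theorem 2).

Finally, we analyze C1 maximal lottery (C1ML) rules. These rules see only the majority relation, and their worst-case metric distortion of $4$ is the largest among the rules in Table 1. Nevertheless, their expected metric distortion under impartial culture tends to $2$ whenever $m,n\to\infty$, which is optimal (Theorem 3). The difficulty is that $\tau$ depends on the sizes of majorities, which C1ML rules ignore. We overcome it by constructing a random challenger whose *probability* of winning a majority is almost linear in a prescribed vote *share*.

**Related Work.** Table 1 compares our results with those of Frank and Lederer (2024), which is the closest earlier work.

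| | $m$ fixed | $m\to\infty$, $c\to0$ | $c=\Theta(1)$ | $c\to\infty$ |
|---|---|---|---|---|
| Random dictatorship | $2$ | $2$ | $1+2\rho(c)$ | $3$ |
| Randomized Plurality-Veto | $2+\frac1{m-1}$ | $2$ | $\ge 1+2\rho(c)$ | $3$ |
| Best SCF | $2+\frac1{m-1}$ | $2$ | $1+2\sigma(c)$ | $3$ |
| C1ML and C2ML rules | in $[2,2+\frac1{m-1}]$ | $2$ | $2$ | $2$ |

*Table 1: Expected metric distortion under impartial culture for $n\to\infty$, up to $o(1)$, where $c=\frac{\ln m}n$. The column for fixed $m$ is due to Frank and Lederer (2024). The other three are proven here.*

In the worst case, the best SCFs have a metric distortion of $3$, which is attained by Plurality-Veto (Kizilkaya and Kempe, 2022). The uniform random dictatorship and C2 maximal lottery (C2ML) rules also have a metric distortion of $3$ (Anshelevich and Postl, 2017; Charikar et al., 2024). No RSCF does better than $2.112$ (Charikar and Ramakrishnan, 2022), and several recent papers have narrowed the gap to this bound (Frank, 2026; Ye, 2026; Shah, 2026; Cai et al., 2026). Other average-case analyses draw the alternatives from the population of voters (Cheng et al., 2017) or draw the voters' utilities at random (Caragiannis and Fehrs, 2023).

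Impartial culture with many alternatives has been studied for Condorcet winners (Sauermann, 2022) and for the Smith set (Berchenko and Liu, 2026). Lin et al. (2026) ask how large a majority a committee of fixed size can secure against every outsider when alternatives vastly outnumber voters. For committees of size one, their question corresponds to the limit of $\sigma(c)$ for $c\to\infty$.

Several ingredients of our proofs have precedents. The lower bound in Proposition 1 uses a standard metric, close to those of Charikar and Ramakrishnan (2022). The upper bound chains the preferences of two voters, as in Munagala and Wang (2019) and Kempe (2020). Lemma 1 is a uniform version of Cramér's large deviation estimate, used as in the random energy model (Derrida, 1981). The proof of Theorem 3 treats a random election like a game of dividing a budget among voters, where uniformly distributed offers are known to be optimal for maximizing the vote share (Myerson, 1993; Laslier and Picard, 2002). The idea of subtracting the sum of the scores from the number of won comparisons appears in work on intransitive dice (Hązła et al., 2020; Polymath, 2022).

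## 2 Model

Let $V$ be a set of $n$ voters and $X$ a set of $m\geq 3$ alternatives. A *preference profile* $R$ specifies a strict ranking $\succ_v$ of $X$ for each voter $v$. A *lottery* is a probability distribution on $X$, and we identify each alternative with the lottery that selects it with certainty. For alternatives $x,y$ and a lottery $p$, we define
$$s(y,x)=\frac{|\{v\in V: y\succ_v x\}|}{n},\qquad s(y,p)=\sum_{x\in X}p(x)s(y,x),\qquad \tau(p,R)=\max_{y\in X}s(y,p).$$
We call $\tau(p,R)$ the *worst defeat* of $p$. Moreover, $\mathrm{maj}(y,x)\in\{-1,0,1\}$ denotes the sign of $s(y,x)-s(x,y)$.

### 2.1 Randomized Social Choice Functions

An RSCF maps every profile to a lottery. It is an SCF if it always returns a single alternative. We consider the following rules.

**Uniform random dictatorship.** The rule $f_{RD}$ selects the favorite alternative of a uniformly random voter.

**Randomized Plurality-Veto.** This rule randomizes uniformly over the possible winners of Plurality-Veto. We only use that its metric distortion is at most $3$ and that its lotteries are *top-supported*, which means that each alternative with positive probability is some voter's favorite.

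**C1ML and C2ML rules.** A lottery $p$ is *C1 maximal* if $\sum_x p(x)\,\mathrm{maj}(y,x)\le0$ for all $y\in X$. It is *C2 maximal* if $\sum_xp(x)(s(y,x)-s(x,y))\le0$ for all $y\in X$. Both kinds of lotteries always exist (Fishburn, 1984). A C1ML rule always returns a C1 maximal lottery, and a C2ML rule a C2 maximal one.

### 2.2 Metric Distortion

A pseudometric $d$ on $V\cup X$ is *consistent* with $R$ if $x\succ_vy$ implies $d(v,x)\le d(v,y)$. The social costs of alternatives and lotteries are $sc(x,d)=\sum_vd(v,x)$ and $sc(p,d)=\sum_xp(x)sc(x,d)$. The metric distortion of $p$ in $R$ is
$$\mathit{dist}(p,R)=\sup_{d\text{ consistent with }R}\ \frac{sc(p,d)}{\min_{y\in X}sc(y,d)},$$
where $0/0=1$ and $a/0=\infty$ for $a>0$. An RSCF $f$ has *bounded metric distortion* if $\mathit{dist}(f(R),R)$ is bounded over all profiles of all sizes.

### 2.3 Impartial Culture

Under $IC(m,n)$, the rankings are independent and uniformly distributed. Throughout, $R\sim IC(m,n)$ unless stated otherwise, $n\to\infty$, $m$ is a function of $n$, and
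$$c=\frac{\ln m}{n}.$$
An event holds *with high probability (w.h.p.)* if its probability tends to $1$. A statement with an $o(1)$ term holds w.h.p. if, for every fixed $\epsilon>0$, it holds w.h.p. with an error of at most $\epsilon$. Lower bounds on the metric distortion that hold w.h.p. carry over to expectations. So do upper bounds for RSCFs with bounded metric distortion.

We generate $R$ from *scores*. Each alternative $x$ is a random point $(x_v)_{v\in V}\in[0,1]^n$, all $mn$ scores are drawn independently from the same density, and $x\succ_vy$ if and only if $x_v>y_v$. Every density yields $IC(m,n)$. The definitions of $s$ and $\mathrm{maj}$ extend to arbitrary points of $[0,1]^n$ by comparing coordinates.

## 3 Metric Distortion and Worst Defeats

In general, the worst defeat of a lottery gives only a lower bound on its metric distortion. For example, C2 maximal lotteries have a worst defeat of at most $\frac12$, yet their metric distortion can approach $3$. We first show that the lower bound is asymptotically exact on random profiles, for all lotteries at once.

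**Proposition 1.** *The following claims hold.*

1. *For all profiles $R$ and lotteries $p$, $\mathit{dist}(p,R)\ge1+2\tau(p,R)$.*
2. *If $m\to\infty$, then w.h.p. all lotteries $p$ satisfy $\mathit{dist}(p,R)\le1+2\tau(p,R)+o(1)$.*

*Proof.* **Claim (1):** Fix $y\in X$. Let $d(v,x)=3$ if $y\succ_vx$ and $d(v,x)=1$ otherwise. Put distinct voters at distance $2$ from each other, and likewise distinct alternatives. Every triangle has side lengths $(2,2,2)$ or $(2,a,b)$ with $a,b\in\{1,3\}$, so $d$ is a metric. It is consistent with $R$, and $sc(p,d)/sc(y,d)=1+2s(y,p)$.

**Claim (2):** Fix $\epsilon\in(0,\frac14]$ and let $k=\lceil m^{3/4}\rceil$. Let $T_v$ and $B_v$ be the sets of the $k$ best and the $k$ worst alternatives of voter $v$. We first show that the following properties hold w.h.p.

- (a) Every alternative lies in fewer than $\epsilon n$ of the sets $T_v$ and in fewer than $\epsilon n$ of the sets $B_v$.
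- (b) For every voter $w$, fewer than $\epsilon n$ voters $v$ satisfy $B_v\cap T_w=\emptyset$.

By a union bound over alternatives and sets of voters, (a) fails with probability at most $2m2^n(k/m)^{\epsilon n}$. For large $m$, this is at most $2m^{1-\epsilon n/8}=o(1)$. Given $T_w$, the events $B_v\cap T_w=\emptyset$ for $v\ne w$ are independent and have probability at most $(1-k/m)^k\le e^{-\sqrt m}$. Hence, (b) fails with probability at most $n2^ne^{-\sqrt m(\epsilon n-1)}=o(1)$.

Now assume (a) and (b), and fix a consistent $d$ and alternatives $x,y$. Let $A=\frac{sc(y,d)}{(1-2\epsilon)n}$. Every set of at least $(1-2\epsilon)n$ voters contains a voter within distance $A$ of $y$. By (a), there is thus a voter $w$ with $y\notin T_w$ and $d(w,y)\le A$. This voter prefers each $z\in T_w$ to $y$, so $d(z,y)\le d(z,w)+d(w,y)\le2A$.

Call a voter $v$ *good* if $x\notin B_v$ and $B_v\cap T_w\neq\emptyset$. At most $2\epsilon n$ voters are not good. A good voter $v$ prefers $x$ to some $z\in T_w$, and therefore
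$$d(v,x)\le d(v,z)\le d(v,y)+2A.$$
Applying this to a good voter within distance $A$ of $y$ gives $d(x,y)\le4A$.

The difference $d(v,x)-d(v,y)$ is hence at most $4A$ for all voters and at most $2A$ for good voters. It can be positive only if $y\succ_vx$. Summing over the voters yields
$$sc(x,d)-sc(y,d)\le2An\,(s(y,x)+2\epsilon)=\frac{2s(y,x)+4\epsilon}{1-2\epsilon}\,sc(y,d)\le(2s(y,x)+16\epsilon)\,sc(y,d).$$
We let $y$ be an optimal alternative and average over $x\sim p$. This shows that $\mathit{dist}(p,R)\le1+2\tau(p,R)+16\epsilon$. ∎

## 4 Lower Bounds and the Logarithmic Threshold

We next compute the metric distortion of the best alternative and of the uniform random dictatorship. For $\theta>0$ and $u\in[0,1]$, let
$$L(\theta)=\frac1\theta\ln\frac{e^\theta-1}{\theta},\qquad g_\theta(u)=\frac1\theta\ln\big(u+(1-u)e^\theta\big).$$
Both have the form $\frac1\theta\ln\mathbb E[e^{\theta W}]$. For $L$, the variable $W$ is uniform on $[0,1]$, and for $g_\theta(u)$ it is a Bernoulli variable with mean $1-u$. By the power mean inequality, $L$ increases strictly from $\frac12$ to $1$, and $g_\theta(u)\in[0,1]$ is nondecreasing in $\theta$. We define
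$$\rho(c)=\inf_{\theta>0}\Big(\frac c\theta+L(\theta)\Big),\qquad \sigma(c)=\inf_{\theta>0}\Big(\frac c\theta+\ell_c(\theta)\Big),$$
where
$$\ell_c(\theta)=\sup_{r>0}\ -\frac1r\Big(c+\ln\int_0^1e^{-rg_\theta(u)}\,du\Big).$$
The next two results are proven in Appendix A.

**Proposition 2.** *For every $c>0$, it holds that $\frac12<L(c)\le\sigma(c)<\rho(c)\le\min\{1,\frac12+\sqrt{c/2}\}$.*

**Theorem 1.** *If $m\to\infty$, the following claims hold w.h.p.*

1. *If $c\to0$, all lotteries $p$ satisfy $\mathit{dist}(p,R)=2+o(1)$.*
2. *$\min_{x\in X}\mathit{dist}(x,R)=1+2\sigma(c)+o(1)$.*
3. *$\mathit{dist}(f_{RD}(R),R)=1+2\rho(c)+o(1)$.*
4. *All top-supported lotteries $p$ satisfy $\mathit{dist}(p,R)\ge1+2\rho(c)-o(1)$.*

*Proof sketch.* By Proposition 1, it suffices to compute worst defeats. If $c\to0$, all pairwise comparisons are nearly tied. In general, $m=e^{cn}$ alternatives exhibit exactly those large deviations whose rate is at most $c$. With uniform scores, the share that an alternative wins against $f_{RD}$ is close to its average score, and the largest average score is close to $\rho(c)$. For Claim (2), we apply a large deviation estimate twice: first to find the strongest opponent of each alternative, and then to find the alternative for which this opponent is weakest. ∎

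We can now characterize when the upper bound of Frank and Lederer holds.

**Theorem 2.** *Let $m=m(n)\ge3$ be arbitrary, and consider the bound*
$$\mathbb E_{R\sim IC(m,n)}[\mathit{dist}(f(R),R)]\le2+\frac1{m-1}+o(1)\qquad(n\to\infty).\tag{$*$}$$
*The following statements are equivalent.*

1. *$\ln m=o(n)$.*
2. *Every RSCF with bounded metric distortion satisfies $(*)$.*
3. *Some SCF satisfies $(*)$.*
4. *The uniform random dictatorship satisfies $(*)$.*

*Proof.* Assume (1) and let $f$ have bounded metric distortion. It suffices to prove $(*)$ along subsequences on which $m$ is constant or tends to infinity. For constant $m$, the bound $(*)$ is Claim (1) of Theorem 2 of Frank and Lederer (2024). For $m\to\infty$, it follows from Claim (1) of our Theorem 1. Hence, (1) implies (2). Since Plurality-Veto and $f_{RD}$ have bounded metric distortion, (2) implies (3) and (4).

If (1) fails, then $c\ge c_0$ along a subsequence for some $c_0>0$, and $m\to\infty$ along this subsequence. By Theorem 1 and Proposition 2, every SCF and $f_{RD}$ then have an expected metric distortion of at least $1+2L(c_0)-o(1)$. Since $L(c_0)>\frac12$, both (3) and (4) fail. ∎

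**Remark 1.** By Proposition 1, the value in Claim (2) of Theorem 1 is attained w.h.p. by the minimax rule, which selects an alternative with the smallest worst defeat. For constant $c$, this deterministic rule thus beats all top-supported lotteries. For $c=1$, numerical evaluation gives $1+2\sigma(1)\approx2.32$ and $1+2\rho(1)\approx2.73$.

**Remark 2.** Since $\tau\le1$, w.h.p. no lottery has a metric distortion above $3+o(1)$ when $m\to\infty$. If $c\to\infty$, then $L(c)\to1$. All SCFs and the uniform random dictatorship are then asymptotically as bad as the worst lottery.

## 5 Analysis of C1ML Rules

Our last theorem shows that maximal lotteries are unaffected by the threshold. The full proof is in Appendix B.

**Theorem 3.** *If $m\to\infty$, at any rate, the following claims hold w.h.p.*

1. *All lotteries $p$ satisfy $\mathit{dist}(p,R)\ge2-o(1)$.*
2. *All C1 maximal and all C2 maximal lotteries $p$ satisfy $\mathit{dist}(p,R)\le2+o(1)$.*

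*In particular, the expected metric distortion of every C1ML rule and every C2ML rule tends to $2$.*

*Proof sketch.* The main task is to show that C1 maximal lotteries have a worst defeat of at most $\frac12+o(1)$. We choose the score density so that $\frac n2$ acts as a budget. No alternative has a score sum much above $\frac n2$, whereas alternatives with a slightly smaller sum are plentiful.

Given an alternative $y$, we build a random challenger $z$ in three steps. We draw its scores uniformly, copy the scores of $y$ for about $\eta\sqrt n$ random voters, and restore the budget by moving a few scores close to $0$ or $1$. Up to small errors, the number of votes that $z$ wins against an alternative $x$ is then at least
$$\frac n2+Z_x+\eta\sqrt n\,\Big(s(y,x)-\frac12\Big).$$
The noise $Z_x$ is symmetric, and its distribution is *the same for all $x$*. For small $\eta$, we thus obtain a lower bound on the probability that $z$ beats $x$ that is linear in $s(y,x)$, with a slope independent of $x$. Since no challenger has an advantage against a C1 maximal lottery $p$, averaging over $x\sim p$ shows that $s(y,p)\le\frac12+O(\eta)$. ∎

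**Remark 3.** C1 and C2 maximal lotteries can have disjoint supports (Laffond et al., 1994). By contrast, our proof shows that, under impartial culture with $m,n\to\infty$, w.h.p. every C1 maximal lottery has the same guarantee on its worst defeat as a C2 maximal one, up to $o(1)$.

**Remark 4.** Theorem 3 requires both $m$ and $n$ to grow. It does not determine the exact limit for fixed $m$, which Frank and Lederer discuss in their Remark 4, and it does not cover a bounded number of voters.

## 6 Conclusion

Under impartial culture with many voters, all RSCFs with bounded metric distortion satisfy the bound of Frank and Lederer exactly when $n$ grows faster than $\ln m$. With fewer voters, deterministic rules and top-supported lotteries lose a constant, and their metric distortion tends to $3$ as $\frac{\ln m}{n}\to\infty$. C1ML and C2ML rules remain asymptotically optimal whenever $m,n\to\infty$. This gives analytical support to the case that Frank and Lederer make for these rules by simulation. It would be interesting to know for which other distributions the majority relation suffices for an asymptotically optimal metric distortion.

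## References

- E. Anshelevich, O. Bhardwaj, and J. Postl. Approximating optimal social choice under metric preferences. *AAAI*, 2015.
- E. Anshelevich and J. Postl. Randomized social choice functions under metric preferences. *Journal of Artificial Intelligence Research*, 58, 2017.
- Z. Berchenko and K. Liu. On the cardinality of the Smith set under impartial culture with many alternatives. arXiv:2610.03814, 2026.
- Z. Cai, F. Frank, J. Hastings, P. Ramakrishnan, K. Wang, and Q. Ye. Stable voting rules on the edge of optimal metric distortion. arXiv:2609.08259, 2026.
- I. Caragiannis and K. Fehrs. Beyond the worst case: Distortion in impartial culture electorates. arXiv:2307.07350, 2023.
- M. Charikar and P. Ramakrishnan. Metric distortion bounds for randomized social choice. *SODA*, 2022.
- M. Charikar, P. Ramakrishnan, K. Wang, and H. Wu. Breaking the metric voting distortion barrier. *Journal of the ACM*, 71, 2024.
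- Y. Cheng, S. Dughmi, and D. Kempe. Of the people: Voting is more effective with representative candidates. *EC*, 2017.
- B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 24, 1981.
- A. Dvoretzky, J. Kiefer, and J. Wolfowitz. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Annals of Mathematical Statistics*, 27, 1956.
- P. C. Fishburn. Probabilistic social choice based on simple voting comparisons. *Review of Economic Studies*, 51, 1984.
- F. Frank. An improved bound for the randomized metric distortion problem. arXiv:2608.17863, 2026.
- F. Frank and P. Lederer. The metric distortion of randomized social choice functions: C1 maximal lottery rules and simulations. arXiv:2403.18340, 2024.
- J. Hązła, E. Mossel, N. Ross, and G. Zheng. The probability of intransitivity in dice and close elections. *Probability Theory and Related Fields*, 178, 2020.
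- D. Kempe. An analysis framework for metric voting based on LP duality. *AAAI*, 2020.
- F. E. Kizilkaya and D. Kempe. Plurality veto: A simple voting rule achieving optimal metric distortion. *IJCAI*, 2022.
- G. Laffond, J.-F. Laslier, and M. Le Breton. Social-choice mediators. *American Economic Review*, 84, 1994.
- J.-F. Laslier and N. Picard. Distributive politics and electoral competition. *Journal of Economic Theory*, 103, 2002.
- Y. Lin, S. Qin, K. Wang, and L. Xia. Winning in the limit: Average-case committee selection with many candidates. arXiv:2602.04815, 2026.
- K. Munagala and K. Wang. Improved metric distortion for deterministic social choice rules. *EC*, 2019.
- R. B. Myerson. Incentives to cultivate favored minorities under alternative electoral systems. *American Political Science Review*, 87, 1993.
- D. H. J. Polymath. The probability that a random triple of dice is transitive. arXiv:2211.16156, 2022.
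- L. Sauermann. On the probability of a Condorcet winner among a large number of alternatives. arXiv:2203.13713, 2022.
- N. Shah. Draw, then draw: The metric distortion of random-size stable lotteries. arXiv:2608.29308, 2026.
- Q. Ye. Half veto, half maximal lottery, five-halves distortion. arXiv:2608.21202, 2026.

## A Proofs from Section 4

In this appendix, scores are uniform on $[0,1]$, $\bar x=\frac1n\sum_vx_v$ is the average score of $x$, and $\mathrm{KL}$ denotes relative entropy. For a tuple $W=(W_v)_{v\in V}$ of independent $[0,1]$-valued random variables, let
$$\bar W=\frac1n\sum_vW_v,\qquad\Lambda(\theta)=\frac1n\sum_v\ln\mathbb E[e^{\theta W_v}],\qquad M(W)=\inf_{\theta>0}\frac{c+\Lambda(\theta)}\theta.$$
Since $0\le\Lambda(\theta)\le\theta$, we have $M(W)\in[0,1]$. If $W_v=x_v$ for a random point $x$, then $M(W)=\rho(c)$. If $W_v=1-g_\theta(x_v)$, then $M(W)=1-\ell_c(\theta)$. In particular, $\ell_c(\theta)\in[0,1]$. Also, $\ell_c$ is nondecreasing because $g_\theta$ is nondecreasing in $\theta$.

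*Proof of Proposition 2.* If $\theta\le c$, then $\frac c\theta+\ell_c(\theta)\ge1\geq L(c)$. If $\theta>c$, the choice $r=\theta$ gives
$$\frac c\theta+\ell_c(\theta)\ge-\frac1\theta\ln\int_0^1\frac{du}{u+(1-u)e^\theta}=L(\theta)\ge L(c).$$
Hence, $\sigma(c)\ge L(c)>\frac12$. Hoeffding's lemma gives $L(\theta)\le\frac12+\frac\theta8$, so $\rho(c)\le\frac12+\sqrt{c/2}$. We noted above that $\rho(c)\le1$.

It remains to show that $\sigma(c)<\rho(c)$. Let $\Lambda(\theta)=\theta L(\theta)$ and let $\mu$ be the distribution on $[0,1]$ with density $e^{\theta u-\Lambda(\theta)}$. Its mean is
$$a=\Lambda'(\theta)=1-\frac1\theta+\frac1{e^\theta-1}.$$
Its relative entropy to the uniform distribution is $\theta a-\Lambda(\theta)$, which ranges continuously from $0$ to $\infty$. We choose $\theta$ such that it equals $c$. Then $a=\frac c\theta+L(\theta)$. Convexity gives $\Lambda(\theta')\ge\theta'a-c$ for all $\theta'>0$, so $\rho(c)=a$.

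Jensen's inequality for $\mu$ shows that $\ln\int_0^1e^{-rg_\theta(u)}du\ge-r\int g_\theta\,d\mu-c$ for all $r>0$. Since $g_\theta$ is strictly concave, we obtain
$$\ell_c(\theta)\le\int g_\theta\,d\mu<g_\theta(a)=\frac1\theta\ln\big(1+(1-a)(e^\theta-1)\big)=L(\theta).$$
Thus, $\sigma(c)<\frac c\theta+L(\theta)=\rho(c)$. ∎

The next lemma implies that the largest of $m$ independent copies of $\bar W$ is w.h.p. $M(W)+o(1)$.

**Lemma 1.** *For every $\epsilon\in(0,1)$, there is $N$ such that, for all $m,n\ge N$ and all tuples $W$ as above,*
$$\mathbb P[\bar W>M(W)+\epsilon]\le m^{-1-\epsilon/4}\qquad\text{and}\qquad\mathbb P[\bar W\ge M(W)-\epsilon]\ge m^{-1+\epsilon/4}.$$

*Proof.* Write $M=M(W)$.

**Upper bound:** Choose $\theta$ with $\frac{c+\Lambda(\theta)}\theta\le M+\frac\epsilon2$. The right side is at most $2$, so $\theta\ge\frac c2$. Markov's inequality for $e^{\theta n\bar W}$ gives
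$$\mathbb P[\bar W>M+\epsilon]\le e^{n(\Lambda(\theta)-\theta(M+\epsilon))}\le e^{-n(c+\theta\epsilon/2)}\le m^{-1-\epsilon/4}.$$

**Lower bound:** Let $P$ be the law of $W$, and let $P_\theta$ be the product measure with density $e^{\theta n\bar W-n\Lambda(\theta)}$ with respect to $P$. Under $P_\theta$, the mean of $\bar W$ is $\Lambda'(\theta)$. Moreover, $\mathrm{KL}(P_\theta\|P)=n(\theta\Lambda'(\theta)-\Lambda(\theta))$ is continuous in $\theta$ and vanishes at $0$.

If this relative entropy equals $cn$ for some $\theta$, then $\Lambda'(\theta)=\frac{c+\Lambda(\theta)}\theta\ge M$. Otherwise, it is below $cn$ for all $\theta$, and we use that $\Lambda'(\theta)\ge\frac{\Lambda(\theta)}\theta\ge M-\frac c\theta$. In both cases, some $\theta$ satisfies $\mathrm{KL}(P_\theta\|P)\le\ln m$ and $\Lambda'(\theta)\ge M-\frac\epsilon3$.

Let $Q$ be the product measure whose marginals mix those of $P_\theta$ and $P$ with weights $1-\frac\epsilon3$ and $\frac\epsilon3$. By convexity, $\mathrm{KL}(Q\|P)\le(1-\frac\epsilon3)\ln m$. The mean of $\bar W$ under $Q$ is at least $M-\frac{2\epsilon}3$. By Chebyshev's inequality, the event $E=\{\bar W\ge M-\epsilon\}$ thus has $Q(E)\ge1-\frac9{4\epsilon^2n}$. The data processing inequality gives
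$$Q(E)\ln\frac1{P(E)}\le\mathrm{KL}(Q\|P)+\ln2.$$
Hence, $\ln\frac1{P(E)}\le(1-\frac\epsilon4)\ln m$ when $m$ and $n$ are large in terms of $\epsilon$. ∎

*Proof of Theorem 1.* By Proposition 1, it suffices to prove the corresponding statements about worst defeats. Fix $\epsilon\in(0,\frac12)$.

**Claim (1):** By Hoeffding's inequality, $|s(y,x)-\frac12|\le\epsilon$ for all $x\neq y$, except with probability $2m^2e^{-2\epsilon^2n}=o(1)$. Every lottery $p$ then has $\tau(p,R)\le\frac12+\epsilon$. An alternative $y$ with $p(y)\le\frac1m$ shows that $\tau(p,R)\ge(1-\frac1m)(\frac12-\epsilon)$.

**Claim (2):** Condition on the scores of an alternative $x$. For $y\ne x$, the share $s(y,x)$ is an average of independent Bernoulli variables with means $1-x_v$. The value $M(W)$ of this tuple is
$$M_x=\inf_{\theta>0}\Big(\frac c\theta+\frac1n\sum_vg_\theta(x_v)\Big).$$

*Step 1: W.h.p., $\min_x\tau(x,R)$ is within $\epsilon$ of $\min_xM_x$.* By Lemma 1, the probability that some $x$ has $\tau(x,R)<M_x-\epsilon$ is at most $m(1-m^{-1+\epsilon/4})^{m-1}=o(1)$.

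For the other direction, fix an order of $X$. Let $x^*$ be the first minimizer of $M_x$ in $X$, and let $x^{-y}$ be the first minimizer in $X\setminus\{y\}$. The alternative $x^{-y}$ and its scores are independent of the scores of $y$. By Lemma 1 and a union bound, $s(y,x^{-y})\le M_{x^{-y}}+\epsilon$ for all $y$, except with probability $m^{-\epsilon/4}$. Since $x^{-y}=x^*$ for all $y\ne x^*$, it follows that $\tau(x^*,R)\le M_{x^*}+\epsilon$.

*Step 2: W.h.p., $\min_xM_x$ is within $2\epsilon$ of $\sigma(c)$.* Let $\hat\ell(\theta)=\min_x\frac1n\sum_vg_\theta(x_v)$, so that $\min_xM_x=\inf_\theta(\frac c\theta+\hat\ell(\theta))$. Consider the grid $\Theta=\{\frac c{j\epsilon}:j=1,\dots,\lceil1/\epsilon\rceil\}$.

For every nondecreasing $\ell:(0,\infty)\to[0,1]$, restricting $\inf_\theta(\frac c\theta+\ell(\theta))$ to $\Theta$ increases it by at most $\epsilon$. Indeed, rounding $\theta\ge\min\Theta$ down to the grid increases $\frac c\theta$ by at most $\epsilon$ and does not increase $\ell$. For $\theta<\min\Theta$, the expression is at least $1$, whereas it is at most $1+\epsilon$ at $\max\Theta$.

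We apply this observation to $\hat\ell$ and $\ell_c$. Lemma 1 with $W_v=1-g_\theta(x_v)$ shows that w.h.p. $|\hat\ell(\theta)-\ell_c(\theta)|\le\epsilon$ at all $\lceil1/\epsilon\rceil$ grid points. This proves Step 2 and the claim.

**Claim (3):** Let $t(w)$ be the favorite alternative of voter $w$, and let $F_v(u)=\frac1n|\{w\in V:t(w)_v<u\}|$. For every alternative $y$,
$$s(y,f_{RD}(R))=\frac1n\sum_vF_v(y_v).$$
Given the scores of voter $v$, the values $t(w)_v$ for $w\ne v$ are independent samples from the empirical distribution of these $m$ scores. The scores themselves are independent uniform samples.

By the inequality of Dvoretzky et al. (1956), the expected supremum distance between a distribution function and its empirical version for $N$ independent samples is $O(N^{-1/2})$. Using this twice gives $\mathbb E[\sup_u|F_v(u)-u|]=O(n^{-1/2}+m^{-1/2})$. Hence, $\mathbb E[\max_y|s(y,f_{RD}(R))-\bar y|]=o(1)$. The claim follows from Markov's inequality, since w.h.p. $\max_y\bar y=\rho(c)+o(1)$ by Lemma 1.

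**Claim (4):** By passing to subsequences, we may assume that $c\to0$ or that $c\ge c_0>0$. In the first case, the claim follows from Claim (1), as $\rho(c)\to\frac12$ by Proposition 2.

In the second case, fix a set $Y$ of $\lceil m^{1-\epsilon/8}\rceil$ alternatives before drawing the scores, and let $y\in Y$ maximize $\bar y$. By Lemma 1, w.h.p. $\bar y\ge\rho(c)-\epsilon$. Since $n\le\frac{\ln m}{c_0}$, the probability that $Y$ contains some voter's favorite is at most $n|Y|/m=o(1)$.

Let $t'(w)$ be the favorite of $w$ in $X\setminus Y$. Its scores for the voters $v\ne w$ are independent, uniform, and independent of the scores in $Y$. By Hoeffding's inequality, $s(y,t'(w))\ge\bar y-\frac1n-\epsilon$ for all $w$, except with probability $ne^{-2\epsilon^2n}$. Thus, w.h.p., every top-supported lottery $p$ satisfies $s(y,p)\ge\rho(c)-2\epsilon-\frac1n$. ∎

## B Proofs from Section 5

We prove three lemmas before turning to Theorem 3. In all three, we assume that $c\ge c_0$ for a constant $c_0>0$.

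Let $\lambda>0$ be the solution of $\frac{\sinh(\lambda/2)}{\lambda/2}=e^c$. Since $\frac{\sinh t}t\le e^t$, we have
$$\lambda\ge2c_0\qquad\text{and}\qquad m^2\le e^{\lambda n}.$$
We draw all scores from the density $\frac{\lambda e^{-\lambda t}}{1-e^{-\lambda}}$ on $[0,1]$. The *deficit* of a point $x\in[0,1]^n$ is $D(x)=\frac n2-\sum_vx_v$. By the choice of $\lambda$, each alternative has the density
$$\Big(\frac{\lambda e^{-\lambda/2}}{1-e^{-\lambda}}\Big)^ne^{\lambda D(x)}=\frac1m\,e^{\lambda D(x)}.\tag{1}$$

Next, we set
$$\kappa=n^{-1/3},\qquad\delta=\kappa e^{-\lambda\kappa},\qquad H(x)=|\{v\in V:x_v\ge1-\delta\}|.$$
A point $x$ is *regular* if $D(x)\ge\kappa H(x)-2n^{1/3}$. In words, a regular point hardly exceeds the budget $\frac n2$, even if it is charged an extra $\kappa$ for each score very close to $1$.

**Lemma 2.** *W.h.p., all alternatives are regular.*

*Proof.* By (1), the expected number of irregular alternatives is at most
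$$\int_{[0,1]^n}e^{\lambda(\kappa H(x)-2n^{1/3})}dx=e^{-2\lambda n^{1/3}}\big(1+\delta(e^{\lambda\kappa}-1)\big)^n.$$
Since $\delta(e^{\lambda\kappa}-1)=\kappa(1-e^{-\lambda\kappa})\le\lambda\kappa^2$ and $n\kappa^2=n^{1/3}$, this is at most $e^{-\lambda n^{1/3}}=o(1)$. ∎

We call a measure on $[0,1]^n$ *affordable* if its total mass is at most $1$ and it has a density $h$ with $h(z)\le e^{\lambda(D(z)-n^{1/3})}$ for all $z$. The next lemma shows that affordable measures can be imitated by weighting the actual alternatives.

**Lemma 3.** *Let $(\nu_y)_{y\in[0,1]^n}$ be affordable measures with jointly measurable densities $h_y(z)$, and let $\phi:[0,1]^n\times[0,1]^n\to[-1,1]$ be measurable. Both may depend on $m$ and $n$, but not on the profile. Define $q_y(z)=h_y(z)e^{-\lambda D(z)}$. For every fixed $\epsilon\in(0,1)$, w.h.p. all $x,y\in X$ satisfy*
$$\Big|\sum_{z\in X}q_y(z)\phi(z,x)-\int\phi(z,x)\,d\nu_y(z)\Big|\le\epsilon.$$

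*Proof.* Let $b=e^{-\lambda n^{1/3}}$, so $0\le q_y\le b$. Condition on the scores of $x$ and $y$. The summands for $z\notin\{x,y\}$ are independent and have absolute value at most $b$. By (1), each has mean $\frac1m\int\phi(z,x)\,d\nu_y(z)$ and second moment at most $\frac bm$. By Bernstein's inequality, their sum deviates from its mean by more than $\frac\epsilon2$ with probability at most
$$2\exp\Big(-\frac{\epsilon^2/8}{b+b\epsilon/3}\Big)\le2e^{-\epsilon^2/(11b)}.$$
The at most two omitted summands cause an additional error of at most $2b+\frac2m=o(1)$. Finally, there are at most $e^{\lambda n}$ pairs $(x,y)$. Since $\frac1b\ge\frac{\lambda^4n^{4/3}}{24}$ and $\lambda\ge2c_0$, a union bound over these pairs completes the proof. ∎

We now construct the challengers. Let $\beta=\sqrt{24/\pi}\approx2.76$.

**Lemma 4.** *Fix $\eta\in(0,\frac12]$. For all sufficiently large $n$, there are measures $(\nu_y)$ as in Lemma 3 such that all regular points $x,y$ satisfy*
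$$\int\mathrm{maj}(z,x)\,d\nu_y(z)\ge\beta\eta\Big(s(y,x)-\frac12\Big)-12\eta^2.$$

*Proof.* Let $\epsilon=\eta^2$, and let $\Xi$ be the finite set of integer multiples of $\epsilon$ in $[-\frac1\epsilon,\frac1\epsilon]$. All asymptotic estimates below may depend on $\eta$ and $c_0$, but are uniform in $\lambda$ and in the regular points $x,y$. For irregular $y$, we set $\nu_y=0$.

**Step 1: Perturbing a uniform point.** Let $u$ be uniform on $[0,1]^n$, and let $y'_v=\min\{y_v,1-\delta\}$. For each $\xi\in\Xi$, we define a random point $z^\xi$ by the following choices, which are independent across voters and independent of $u$.

- With probability $\eta/\sqrt n$, draw $z^\xi_v$ uniformly from $[y'_v,y'_v+\delta]$.
- With probability $2|\xi|/\sqrt n$, draw $z_v^\xi$ uniformly from $[1-\delta,1]$ if $\xi>0$, and from $[0,\delta]$ if $\xi<0$.
- Otherwise, set $z^\xi_v=u_v$.

Each coordinate is thus redrawn with probability $\alpha=(\eta+2|\xi|)/\sqrt n=O(n^{-1/2})$. Since $D(y)\ge-2n^{1/3}$ and $\delta\le n^{-1/3}$, we have
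$$\mathbb E[D(u)-D(z^\xi)]\le\frac\eta{\sqrt n}\Big(\frac{n\delta}2-D(y)\Big)+\xi(1-\delta)\sqrt n\le\xi\sqrt n+O(n^{1/6}).$$

We next count votes against $x$. In expectation, $u$ wins $\sum_v(1-x_v)=\frac n2+D(x)$ votes, and a fraction $\alpha$ of them is discarded by redrawing. A redraw of the first kind wins the vote of $v$ whenever $y_v>x_v$ and $x_v<1-\delta$. For $\xi>0$, a redraw of the second kind wins it whenever $x_v<1-\delta$. Therefore,
$$\begin{aligned}\mathbb E[ns(z^\xi,x)-ns(u,x)]&\ge\eta\sqrt n\,s(y,x)+2\max\{\xi,0\}\sqrt n-\alpha H(x)-\alpha\Big(\frac n2+D(x)\Big)\\&=\sqrt n\Big(\eta\big(s(y,x)-\tfrac12\big)+\xi\Big)-\alpha(D(x)+H(x)).\end{aligned}$$

Both differences are sums of $n$ independent $[-1,1]$-valued terms, each of which is nonzero with probability at most $\alpha$. Their variances are thus $O(\sqrt n)$. By Chebyshev's inequality, with probability $1-o(1)$, all $\xi\in\Xi$ satisfy
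$$D(z^\xi)\ge D(u)-\xi\sqrt n-n^{1/3},\tag{2}$$
$$ns(z^\xi,x)\ge ns(u,x)+\sqrt n\Big(\eta\big(s(y,x)-\tfrac12\big)+\xi\Big)-\alpha(D(x)+H(x))-n^{1/3}.\tag{3}$$

**Step 2: Bounding the densities.** The point $z^\xi$ has a product density $h^\xi=\prod_vh_v$. Here, $h_v=1-\alpha+\alpha\pi_v$ for a probability density $\pi_v\le\frac1\delta$ on $[0,1]$. Jensen's inequality gives $\int\ln h_v\le0$, so
$$\int h_v\ln h_v\le\alpha\int\pi_v\ln h_v\le\alpha\ln\Big(1+\frac\alpha\delta\Big)\le\alpha\Big(\lambda\kappa+\frac\alpha\kappa\Big).$$
Summing over the voters shows that $\mathbb E[\ln h^\xi(z^\xi)]=O(\lambda n^{1/6}+n^{1/3})=o(\lambda\sqrt n)$. The negative part of $\ln h^\xi(z^\xi)$ has expectation at most $\frac1e$, because $t\ln\frac1t\le\frac1e$. We can hence apply Markov's inequality to the positive part. With probability $1-o(1)$, all $\xi\in\Xi$ satisfy
$$h^\xi(z^\xi)\le e^{\lambda\epsilon\sqrt n/4}.\tag{4}$$

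**Step 3: Restoring the budget.** Let $\xi^*$ be the integer multiple of $\epsilon$ with
$$\epsilon\le\frac{D(u)}{\sqrt n}-\xi^*<2\epsilon.\tag{5}$$
The variable $D(u)/\sqrt n$ has mean $0$ and variance $\frac1{12}$. If $\xi^*\notin\Xi$, its absolute value is at least $\frac1{2\epsilon}$, so $\mathbb P[\xi^*\notin\Xi]\le\epsilon$.

Let $G$ be the event that $\xi^*\in\Xi$ and that $z=z^{\xi^*}$ satisfies both $D(z)\ge\epsilon\sqrt n/2$ and $h^{\xi^*}(z)\le e^{\lambda\epsilon\sqrt n/4}$. By (2), (4), and (5), $\mathbb P[G]\ge1-\epsilon-o(1)$. We define
$$\nu_y(S)=\mathbb P[G\text{ and }z\in S].$$
This measure does not depend on $x$. Summing over the possible values of $\xi^*$ shows that it has a density of at most $|\Xi|e^{\lambda\epsilon\sqrt n/4}$, which vanishes where $D(z)<\epsilon\sqrt n/2$. Hence, $\nu_y$ is affordable for large $n$. The construction is measurable in $y$, so the densities can be chosen jointly measurable.

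**Step 4: The probability of winning.** For every value of $x_v$, the variable $\mathbf 1[u_v>x_v]+x_v-u_v$ almost surely equals $x_v-u_v$ modulo $1$. It is therefore uniform on $[0,1]$. Subtracting $\frac12$ and summing over the voters shows that
$$Z_x=ns(u,x)-\frac n2+D(u)-D(x)$$
is a sum of $n$ independent uniform variables on $[-\frac12,\frac12]$. In particular, its law does not depend on $x$.

If $G$ and (3) hold, then (5) gives
$$ns(z,x)-\frac n2\ge Z_x+\sqrt n\Big(\eta\big(s(y,x)-\tfrac12\big)-2\epsilon\Big)+(1-\alpha)D(x)-\alpha H(x)-n^{1/3}.$$
For large $n$, we have $(1-\alpha)\kappa\ge\alpha$. Since $x$ is regular, this implies $(1-\alpha)D(x)-\alpha H(x)\ge-2n^{1/3}$. Let $t=\eta(s(y,x)-\frac12)-3\epsilon$. For large $n$, the point $z$ thus wins a strict majority against $x$ whenever $G$ and (3) hold and $Z_x\ge-t\sqrt n$.

Let $\Phi$ be the standard normal distribution function and let $\psi(t)=2\Phi(\sqrt{12}\,t)-1$. By the central limit theorem,
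$$\int\mathrm{maj}(z,x)\,d\nu_y(z)\ge2\,\mathbb P[G\text{ and }\mathrm{maj}(z,x)=1]-1\ge\psi(t)-2\epsilon-o(1).$$
Since $\psi'(r)=\beta e^{-6r^2}$, the function $\psi$ is $\beta$-Lipschitz and satisfies $|\psi(r)-\beta r|\le2\beta|r|^3$. Hence,
$$\psi(t)\ge\beta\eta\big(s(y,x)-\tfrac12\big)-\frac{\beta\eta^3}4-3\beta\eta^2\ge\beta\eta\big(s(y,x)-\tfrac12\big)-9\eta^2.$$
The lemma follows once the $o(1)$ term is at most $\eta^2$. ∎

*Proof of Theorem 3.* By passing to subsequences, we may assume that $c\to0$ or that $c\ge c_0>0$. In the first case, both claims follow from Claim (1) of Theorem 1. We thus assume that $c\ge c_0$. By Lemma 2, all alternatives are then regular w.h.p.

**Claim (1):** Let $\nu$ be the uniform distribution on $\{z\in[0,1]^n:D(z)\ge2n^{1/3}\}$. The volume of this set tends to $\frac12$. For large $n$, the density of $\nu$ is therefore at most $3$, and $\nu$ is affordable.

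For a uniform point $u$, the share $s(u,x)$ has mean $\frac12+\frac{D(x)}n$ and variance at most $\frac1{4n}$. Every regular point $x$ hence satisfies
$$\int s(z,x)\,d\nu(z)\ge\frac12-2n^{-2/3}-\frac3{2\sqrt n}.$$
We apply Lemma 3 with $\nu_y=\nu$ for all $y$, once for $\phi=s$ and once for $\phi=1$. W.h.p., the resulting weights $q(z)\ge0$ sum to $1+o(1)$ and satisfy $\sum_zq(z)s(z,x)\ge\frac12-o(1)$ for all $x\in X$. Averaging over $x\sim p$ shows that $\tau(p,R)\ge\frac12-o(1)$ for all lotteries $p$. The claim follows from Proposition 1.

**Claim (2):** A C2 maximal lottery has a worst defeat of at most $\frac12$, because $s(y,x)+s(x,y)\le1$. Proposition 1 thus proves the claim for these lotteries.

For C1 maximal lotteries, fix $\eta\in(0,\frac12]$. We apply Lemma 3 to the measures of Lemma 4, with $\phi=\mathrm{maj}$ and $\epsilon=\eta^2$. W.h.p., all $x,y\in X$ then satisfy
$$\sum_{z\in X}q_y(z)\,\mathrm{maj}(z,x)\ge\beta\eta\Big(s(y,x)-\frac12\Big)-13\eta^2.$$
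Let $p$ be any C1 maximal lottery. Since the weights $q_y(z)$ are nonnegative, every $y\in X$ satisfies
$$0\ge\sum_{z\in X}q_y(z)\sum_{x\in X}p(x)\,\mathrm{maj}(z,x)\ge\beta\eta\Big(s(y,p)-\frac12\Big)-13\eta^2.$$
Hence, $\tau(p,R)\le\frac12+5\eta$. As $\eta$ can be arbitrarily small, Proposition 1 proves the claim.

Finally, C1ML rules have a metric distortion of at most $4$ (Frank and Lederer, 2024, Theorem 1), and C2ML rules have one of at most $3$ (Charikar et al., 2024). The two claims therefore imply that their expected metric distortion tends to $2$. ∎
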